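# Vanishing Component Analysis by a Closure Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanishing Component Analysis (VCA) takes a finite sample $S\subset\mathbb R^n$ and returns two sets of polynomials, $F$ and $V$. The main theorem of Livni et al. (2013) says that, at zero tolerance, $V$ generates the vanishing ideal of $S$ and $F$ spans all polynomials modulo that ideal. We replace their induction on the degree by one observation: the polynomials that multiply $\operatorname{span}(F)+I(V)$ into itself form a ring, and this ring contains the variables. The proof is self-contained. It remains valid when the algorithm handles its candidates in any order, although the statement carried by the original induction can then fail.

## 1. Introduction

A data set can be summarized by the polynomial equations that its points satisfy. There are infinitely many such equations, so one asks for a short list from which all the others follow. The VCA algorithm of Livni et al. (2013) finds such a list using linear algebra, with no ordering of the monomials.

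VCA is efficient because it looks at very few polynomials. For the same reason its correctness needs proof, since we must show that no equation is missed. Livni et al. establish this in their Theorem 5.2 by following the algorithm one degree at a time.

Here we argue directly about the final output. The proof has the following features:

- It gives both parts of the theorem, for every finite sample.
- It does not mention degrees, split polynomials into layers, or count the dimension of a quotient ring.
- It uses only elementary linear algebra and the fact that polynomials are built from constants and variables by sums and products.

The proof is in Section 5. Section 6 credits the classical ideas behind it, and Section 7 gives two further uses of it.

## 2. Preliminaries and Problem Setup

Fix $m,n\ge1$ and a sample $S=(\boldsymbol x^{(1)},\dots,\boldsymbol x^{(m)})$ in $\mathbb R^n$, possibly with repetitions. Let $R=\mathbb R[x_1,\dots,x_n]$.

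**Definition 1 (Evaluation).** For $f\in R$, put $f(S)=(f(\boldsymbol x^{(1)}),\dots,f(\boldsymbol x^{(m)}))\in\mathbb R^m$.

**Definition 2 (Vanishing Ideal).** $I(S)$ is the ideal $\{f\in R: f(S)=\mathbf 0\}$.

**Definition 3 (Span and Generated Ideal).** For a finite set $V\subset R$, $\operatorname{span}(V)$ consists of the combinations of its members with real coefficients, and $I(V)$ consists of those with coefficients in $R$.

Our task is to show that the output of VCA satisfies $I(V)=I(S)$ and $\operatorname{span}(F)+I(S)=R$.

## 3. A Simple but Inapplicable Criterion

This section is for motivation only. A familiar way to show that $F$ spans $R$ modulo $I(V)$ is to check that $1\in\operatorname{span}(F)$ and that
$$x_i g\in\operatorname{span}(F\cup V)\qquad\text{for all } i \text{ and all } g\in F.$$
Any monomial can then be rewritten, one variable at a time.

VCA need not satisfy this condition. On the sample $\{(0,-1),(0,1)\}$ it returns, up to scalars, $F=\{1,x_2\}$ and $V=\{x_1,\,x_2^2-1\}$. These four polynomials do not span $x_1x_2$.

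We therefore make two changes. We allow products to land anywhere in $\operatorname{span}(F)+I(V)$, and we multiply by the linear polynomials that VCA produces instead of by the variables. The products that VCA skips then lie in $I(V)$ by definition.

## 4. The VCA algorithm

Figures 1 and 2 restate the algorithm of Livni et al. (2013). We write $F^t=F_0\cup\dots\cup F_t$ and $V^t=V_0\cup\dots\cup V_t$. For rounds that are never run, $F_t=V_t=\emptyset$.

> **VCA**, with tolerance $\epsilon\ge 0$
>
> Set $F_0=\{1/\sqrt m\}$, $V_0=\emptyset$ and $C_1=\{x_1,\dots,x_n\}$.
>
> For $t=1,2,\dots$, as long as the candidate set $C_t$ is nonempty:
> 1. $(F_t,V_t)=\mathrm{FindRangeNull}(F^{t-1},C_t)$.
> 2. $C_{t+1}=\{gh: g\in F_t,\ h\in F_1\}$.
>
> Return $F=\bigcup_tF_t$ and $V=\bigcup_tV_t$.

*Figure 1. The main loop.*

> **FindRangeNull**$(G,\{c_1,\dots,c_k\})$
> 1. Put $r_j=c_j-\sum_{g\in G}\langle c_j(S),g(S)\rangle\, g$ for $j=1,\dots,k$.
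> 2. Take a full singular value decomposition $A=[r_1(S),\dots,r_k(S)]=LDU^\top$, with $U$ orthogonal of size $k\times k$. Put $\sigma_i=D_{ii}$, with $\sigma_i=0$ if $i>m$.
> 3. Put $g_i=\sum_jU_{ji}r_j$ for $i=1,\dots,k$.
>
> Return $\{g_i/\|g_i(S)\|:\sigma_i>\epsilon\}$ and $\{g_i:\sigma_i\le\epsilon\}$.

*Figure 2. The linear algebra of one round.*

## 5. Analysis

From now on $\epsilon=0$. We first record what the linear algebra in Figure 2 guarantees. The original proof relies on these facts as well.

**Proposition 5.1.** *VCA halts, and:*

1. *The vectors $g(S)$, $g\in F$, are orthonormal, and $V\subset I(S)$.*
2. *Each variable $x_i$ lies in $\operatorname{span}(\{1\}\cup F_1\cup V_1)$.*
3. *If $g\in F_t$ and $h\in F_1$, then $gh\in\operatorname{span}(F^{t+1}\cup V^{t+1})$.*

*Proof.* Consider a call to FindRangeNull in which the vectors $g(S)$, $g\in G$, are orthonormal, as they are in the first call. The vectors $r_j(S)$ are orthogonal to them, hence so are the vectors $g_i(S)$. The latter are the columns of $AU=LD$, so they are pairwise orthogonal with norms $\sigma_i$. Thus every call preserves item 1. In particular $|F|\le m$, and VCA halts because a round that adds nothing to $F$ is the last one.

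Since $U$ is invertible, each $r_j$ is a linear combination of the $g_i$. Hence $C_t\subset\operatorname{span}(F^t\cup V^t)$. For $C_1$ this is item 2, and for $C_{t+1}$ with $t\ge1$ it is item 3. In the remaining case $g\in F_0$, the product $gh$ is a scalar multiple of $h$. $\square$

We can now prove the main theorem.

**Theorem 5.2 (Livni et al., 2013).** *Let $(F,V)$ be the output of VCA with $\epsilon=0$. Then:*

1. *$I(V)=I(S)$.*
2. *Every $f\in R$ is a sum $g+h$ with $g\in\operatorname{span}(F)$ and $h\in I(S)$.*

Both parts come from one identity.

**Lemma 5.3.** $\operatorname{span}(F)+I(V)=R$.

*Proof.* Let $W=\operatorname{span}(F)+I(V)$, and let
$$M=\{p\in R:\ pW\subset W\}.$$
Since $W$ is a vector space, $M$ contains the constants and is closed under sums and products.

- If $v\in V_1$, then $vW\subset I(V)\subset W$. So $V_1\subset M$.
- If $h\in F_1$, then $hF\subset W$ by Proposition 5.1(3), and $hI(V)\subset I(V)$. So $F_1\subset M$.

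By Proposition 5.1(2), $M$ contains every variable, and therefore $M=R$. As $1\in W$, every polynomial $p=p\cdot1$ lies in $W$. $\square$

*Proof of Theorem 5.2.* By Proposition 5.1(1), $I(V)\subset I(S)$. The lemma writes any $f$ as $g+h$ with $g\in\operatorname{span}(F)$ and $h\in I(V)$, which proves part 2. If $f\in I(S)$, then $g(S)=f(S)-h(S)=\mathbf 0$. Orthonormality forces $g=0$, so $f\in I(V)$. This proves part 1. $\square$

## 6. Related work

The algorithm and the theorem are due to Livni et al. (2013), and so is the closing use of orthonormality. What we replace is their key lemma, which we call the *degree lemma*. It says that every polynomial of degree at most $t$ lies in $\operatorname{span}(F^t)+I(V^t)$.

They prove it by strong induction on $t$. A monomial is factored, and the inductive hypothesis is applied to both factors. Each factor is split into a top layer, lower layers and an ideal part. The nine resulting products are regrouped, and the hypothesis is applied again to the terms of lower degree. None of these steps occurs in our proof, which checks only the two inclusions $V_1\subset M$ and $F_1\subset M$.

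Kera and Hasegawa (2019; 2021) extend VCA to normalized variants. They also formulate correctness degree by degree, and for the unnormalized algorithm they appeal to the original result. We know of no earlier proof of Theorem 5.2 that bypasses the degree lemma.

The underlying principle is classical: a subspace that contains $1$ and is stable under the generators of an algebra is the whole algebra. Rewriting products of a generator and a basis element is the basis of the Schreier technique (Lewin, 1969). It also underlies the algorithm of Möller and Buchberger (1982) and the normal forms of Mourrain (1999); see also de Boor (2005).

The closest general statement we know is Theorem 3.1 of Telen et al. (2017), which also needs no grading. It works in a space containing all the products $x_ig$ of Section 3, and assumes that the number of basis elements is already known to equal the codimension of the ideal. Its proof uses multiplication operators, an exact sequence and a dimension count.

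Our contribution is the observation that the classical principle, tested on the multipliers $F_1\cup V_1$, proves the VCA theorem with no further machinery.

## 7. Applications of the Argument

The proof of Theorem 5.2 does not depend on this section.

### 7.1. Degree Bounds

The degree lemma is useful in its own right. Attaching an index to $W$ recovers it, with the additional conclusion that each summand has small degree.

**Theorem 7.1.** *Every $f\in R$ of degree at most $t$ can be written as*
$$f=g+\sum_{v\in V^t}q_vv,\qquad g\in\operatorname{span}(F^t),\quad q_v\in R,\quad \deg(q_vv)\le t.$$
*If $f\in I(S)$, then $g=0$. Thus the nonzero members of $V$ form an H-basis of $I(S)$.*

*Proof.* By construction, the members of $F_s\cup V_s$ have degree at most $s$. Let $W_t$ be spanned by $F^t$ and the products $qv$ with $v\in V_s$, $s\le t$ and $\deg q\le t-s$. These spaces increase with $t$.

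We claim that $\ell W_t\subset W_{t+1}$ for $\ell\in F_1\cup V_1$. For the products $qv$ this holds because $\deg\ell\le1$. For $g\in F^t$ it is Proposition 5.1(3) when $\ell\in F_1$, and it follows from $\deg g\le t$ when $\ell\in V_1$.

Proposition 5.1(2) now gives $x_iW_t\subset W_{t+1}$. Since $1\in W_0$, the space $W_t$ contains every monomial of degree at most $t$, which yields the representation. If $f\in I(S)$, then $g=0$ by orthonormality, as before. $\square$

### 7.2. Candidates in Any Order

Consider the following variant of VCA. Run the first round as usual. Then repeatedly choose any nonempty batch of unused pairs $(g,h)$ with $g\in F\setminus F_0$ and $h\in F_1$. Pass their products and the current $F$ to FindRangeNull, and add the results to $F$ and $V$. Stop when no unused pair remains.

**Theorem 7.2.** *For every choice of batches, this variant halts and satisfies both conclusions of Theorem 5.2.*

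*Proof.* The analysis of a single call in Proposition 5.1 is unchanged, so items 1 and 2 hold. In particular $|F|\le m$, so at most $mn$ pairs ever arise and the variant halts. Every pair is eventually used, so $gh\in\operatorname{span}(F\cup V)$ for all $g\in F$ and $h\in F_1$. The proofs of Lemma 5.3 and Theorem 5.2 use nothing else. $\square$

The degree lemma can fail for this variant. In coordinates $(x,y)$, take
$$S=\big((-2,1),\,(-1,-4),\,(0,6),\,(1,-4),\,(2,1)\big).$$
Up to scalars, $F_1=\{x,y\}$. Processing $x\cdot x$ adds $a=x^2-2$ to $F$, and then processing $a\cdot x$ adds $b=x^3-\tfrac{17}{5}x$. Now $|F|=5=m$, so $F$ is final. We have
$$(xy)(S)=(-2,4,0,-4,2)=\tfrac53\,b(S).$$
Hence the only member of $\operatorname{span}(F)$ that agrees with the quadratic $xy$ on $S$ is the cubic $\tfrac53b$. The closure argument thus applies in a setting where the degree lemma is false.

## 8. Discussion

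VCA combines orthogonalization, multiplication by linear polynomials, and a schedule by degree. The proof above shows what each one contributes. Orthogonalization makes $F$ independent on the sample. Processing every product of $F$ with $F_1$ makes $F$ span all polynomials modulo $I(V)$. These two facts give correctness, and the schedule is needed only for the degree bounds of Theorem 7.1.
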